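# A Complexity Dichotomy for the Design of Line Replaceable Units

Claude

*Autonomous unpublished manuscript*

## Abstract

A Line Replaceable Unit (LRU) is a group of parts that is exchanged as a whole after a failure. Driessen, de Kruijff, Arts and van Houtum modelled the choice of LRUs as a partitioning problem and showed that its exponentially large linear relaxation has an integer optimum. We determine when this leads to an efficient algorithm. We let the cost per failure be any smooth increasing function $U$ of the disassembly effort and a fixed number of additive attributes, subject to mild growth and computability conditions. If $1/U$ is convex in every direction in which it pays to enlarge an LRU, the problem has a fully polynomial approximation scheme and an exact pseudo-polynomial algorithm. For every other $U$ it is strongly NP-hard and, unless NP has randomized subexponential algorithms, has no approximation scheme. In all cases even the covering relaxation has an integer optimum, and there is a constant-factor approximation. We also solve the original model exactly in polynomial time for a class of superadditive failure rates.

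## 1. Introduction

When a train, an aircraft or a lithography machine breaks down, the engineer on site rarely repairs the failed part. Instead, the engineer exchanges the LRU that contains it. A large LRU may come out after only a few connections are broken, but it is expensive and it must be exchanged whenever any of its parts fails.

Driessen et al. (2023) capture this trade-off in a partitioning problem. They show that its linear relaxation has an integer optimal solution for every superadditive failure rate function. The relaxation has a column for every set of parts, and they generate columns with an integer program, for additive failure rates only. They do not determine the complexity of the problem, and they suggest that their approach extends to other objective functions.

Other objectives arise quickly in practice. Downtime penalties grow faster than linearly, firms are averse to risk, parts in one unit put load on each other, and every LRU needs spare stock. We show that all these features preserve integrality, whereas tractability is decided by a differential inequality. For instance, suppose that a total load $s$ multiplies the failure rate of an LRU by $1+s+\gamma s^2$. The problem is then solvable in polynomial time for $0\le\gamma\le1$ and strongly NP-hard for $\gamma>1$.

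Our work relates to three streams of literature. The first concerns LRU design. Thomas (1986) and Parada Puig and Basten (2015) select LRUs from a given bill of materials, while Driessen et al. (2023) allow any set of parts. We know of no earlier classification of the tractable cost functions.

The second stream concerns clustering by cuts. Flake et al. (2004) obtain clusters from Gomory–Hu trees. Hamann et al. (2013) study *source communities*, which we call sets with a center, and show that these are connected in a particular Gomory–Hu tree of a graph. Our Lemma 4 is a version of their observation. The uncrossing in Lemma 3 is standard; see Svitkina and Tardos (2004). Partitioning a tree into subtrees is also classical (Bárány et al., 1986).

The third stream minimizes quasi-concave functions of a few linear forms by guessing the gradient at the optimum (Goyal and Ravi, 2013). We borrow this idea. It does not suffice here, because the minimizer of the linearized pricing problem may lie where the linearization says nothing about the true cost. We therefore alternate between two submodular minimizations, which forces the output into a region where the linearization is valid.

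We make the following contributions. We prove (i) a dichotomy that covers every admissible cost per failure. We show (ii) that the set covering relaxation can be rounded to a partition without loss. We give (iii) an exact polynomial algorithm for a class of superadditive failure rates. Finally, we give (iv) a constant-factor approximation that also covers the joint optimization of LRUs and spare parts stocks.

Section 2 presents the model and the dichotomy. Section 3 reduces the design problem to a pricing problem, which we solve in Section 4. Section 5 proves hardness, and Section 6 concludes.

## 2. Model

### 2.1 An illustrative example

Consider a rack with failure rate 1 and price 1 that holds four identical cards. Disconnecting a card takes one unit of effort. Suppose that $j$ cards join the LRU of the rack and the others are LRUs by themselves. Let $c$ be the effort to remove an LRU and $\ell$ its price.

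If a failure costs $c+\ell$, then $j=0$ or $j=4$ is optimal. Indeed, if a card has price at least 1, no part gains from its inclusion. Otherwise the total cost is concave in $j$.

Now let a failure cost $c^2+\ell$, and let the cards have price 4 and negligible failure rate. The total cost is $(4-j)^2+1+4j$, which is minimized only at $j=2$. The cost function thus imposes a cardinality constraint. If the cards share fasteners, choosing *which* half to include is a bisection problem. Our main result shows that this is the only source of strong NP-hardness.

### 2.2 A generic model

We use the system description of Driessen et al. (2023). The connection graph $G=(V,E)$ is connected and has edge costs $w(e)>0$. An acyclic precedence graph on $E$ has an arc $(e,e')$ if $e'$ must be broken before $e$. Arcs only join edges that share a part.

Let $H(e)$ be the set of edges reachable from $e$, including $e$. To remove $Q\subseteq V$, one breaks the union $\Gamma(Q)$ of the sets $H(e)$ over all edges $e$ with exactly one end in $Q$. We write $x(Q)=\sum_{v\in Q}x(v)$ for any vector $x$, and we put $c(Q)=w(\Gamma(Q))$. Note that $c(Q)>0$ unless $Q\in\{\emptyset,V\}$.

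**Lemma 1.** *The function $c$ is symmetric and submodular. Hence, for all $X,Y\subseteq V$,*
$$c(X\cap Y)+c(X\cup Y)\le c(X)+c(Y),\tag{1}$$
$$c(X\setminus Y)+c(Y\setminus X)\le c(X)+c(Y).\tag{2}$$

*Proof.* Fix $e\in E$. Since arcs join adjacent edges, the edges $e'$ with $e\in H(e')$ form a connected subgraph of $G$. Let $V_e$ be its vertex set. Then $e\in\Gamma(Q)$ if and only if $Q$ contains some but not all of $V_e$. So $c$ is the cut function of a hypergraph, which is symmetric and satisfies (1). Applying (1) to $X$ and $V\setminus Y$ gives (2). ∎

Each part $v$ has a base failure rate $\mu(v)>0$ and a vector $s(v)$ of $d\ge1$ positive attributes, such as price, weight and thermal load. All data are rational. The *profile* of an LRU is $p(Q)=(c(Q),s(Q))$, with coordinates numbered $0,\dots,d$. Its cost per time unit is
$$\omega(Q)=\mu(Q)\,U(p(Q)).\tag{3}$$
For a fixed function $U$, the problem LRU Design$(U)$ asks for a partition $S$ of $V$ that minimizes $\sum_{Q\in S}\omega(Q)$. We denote the minimum by OPT.

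**Definition 1.** A function $U:\mathbb R_{\ge0}^{1+d}\to\mathbb R_{\ge0}$ is *admissible* if:

- (A1) it is continuous, and on the open orthant it is twice continuously differentiable with positive first partial derivatives;
- (A2) there is an integer $\nu$ such that $U(tp)\le t^\nu U(p)$ for all $p$ and all $t\ge1$;
- (A3) at rational points, $U$ and $\nabla U$ are rational and computable in polynomial time;
- (A4) $U(0)=0$, $U(0,s)>0$ for $s>0$, and $U(0,t\mathbf 1)\to\infty$ as $t\to\infty$.

The condition $U(0)=0$ is a normalization. The rest of (A4) says that exchanging the entire system has a cost that grows with the system. A polynomial with nonnegative rational coefficients is admissible if it has no constant term, involves every variable, and has a term without $c$.

**Definition 2.** A direction $\xi$ is an *enlargement* at $p>0$ if $\xi_1,\dots,\xi_d\ge0$ and $\nabla U(p)\cdot\xi\le0$. The function $U$ is *reciprocally convex* if
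$$U(p)\,\xi^{\top}\nabla^2U(p)\,\xi\le2\,(\nabla U(p)\cdot\xi)^2\tag{4}$$
for every $p>0$ and every enlargement $\xi$ at $p$.

Along an enlargement, the attributes grow while the cost per failure does not. Inequality (4) states that $1/U$ has a nonnegative second derivative in such a direction. We abbreviate (fully) polynomial-time approximation scheme by (F)PTAS.

**Theorem 2.** *Let $U$ be admissible.*

*(a) If $U$ is reciprocally convex, then LRU Design$(U)$ has an FPTAS and an exact pseudo-polynomial algorithm.*

*(b) Otherwise, LRU Design$(U)$ is strongly NP-hard and has no FPTAS unless $\mathrm P=\mathrm{NP}$. It has no PTAS unless $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{BPTIME}(2^{N^\varepsilon})$. These statements hold even if $G$ is a star.*

*(c) In both cases, the set partitioning and set covering relaxations have value OPT, and there is a polynomial-time constant-factor approximation.*

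Here pseudo-polynomial means polynomial when the data are written in unary over a common denominator. Table 1 gives examples.

| Cost per failure $U$ | Interpretation | Case of Theorem 2 |
|---|---|---|
| any admissible concave function | economies of scale | (a) |
| $(c+\ell)+\gamma(c+\ell)^2$ | mean plus variance of cost | (a) |
| $\ell+c^2$ | quadratic downtime penalty | (b) |
| $(1+s+\gamma s^2)(c+\ell)$ | load-dependent failure rate | (a) if $\gamma\le1$, (b) if $\gamma>1$ |

*Table 1: Examples, with price $\ell$, load $s$ and rational $\gamma\ge0$.*

**Remark 1.** Our algorithms use only Lemma 1 and the positivity of $c$ on nonempty proper subsets. The dichotomy therefore also classifies the objectives (3) for partitioning connected hypergraphs.

## 3. Set covering formulation

This section needs less than (3). Call a cost function $\omega$ *splittable* if it is positive on nonempty sets and
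$$\sum_i\omega(X_i)\le\omega(Q)$$
whenever the $X_i$ are disjoint nonempty subsets of $Q$ with $c(X_i)\le c(Q)$. The costs (3) are splittable. So is the cost $\lambda(Q)(c(Q)+\ell(Q))$ of Driessen et al. (2023), for every positive superadditive failure rate $\lambda$.

For a family $\mathcal C$ of nonempty sets that covers $V$, let
$$\mathrm{LPC}(\mathcal C)=\min\Big\{\sum_{Q\in\mathcal C}\omega(Q)x_Q:\ \sum_{Q\ni v}x_Q\ge1\ \ \forall v\in V,\ \ x\ge0\Big\}.$$
We use covering constraints because Section 4.1 needs nonnegative dual variables.

We rely on two standard facts. First, a submodular function can be minimized in polynomial time over the sets between two given sets, and its largest minimizer can be found as well (Grötschel et al., 1988).

Second, a symmetric submodular function $c$ has a *Gomory–Hu tree*, computable in polynomial time (Gomory and Hu, 1961; Goemans and Ramakrishnan, 1995). This is a tree $T$ on $V$ such that, for each tree edge $ab$, the components of $T-ab$ minimize $c$ among all sets that separate $a$ from $b$. We call this minimum the *weight* of $ab$, and we fix one such tree.

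### 3.1 Integrality of the covering relaxation

A set function $u$ *respects* $c$ if $u(X)\le u(Y)$ whenever $\emptyset\ne X\subseteq Y$ and $c(X)\le c(Y)$. Examples are $c$ itself and $U(p(\cdot))$.

**Definition 3.** A part $y\in Q$ is a *$u$-center* of $Q$ if $u(X)>u(Q)$ for all $X$ with $y\in X\subsetneq Q$.

**Lemma 3.** *Let $u$ respect $c$. The parts of $Q$ that are not $u$-centers can be partitioned into proper subsets $X$ of $Q$ with $u(X)\le u(Q)$. For $u=c$, such a partition can be found in polynomial time.*

*Proof.* Every part that is not a center lies in a set $X\subsetneq Q$ with $u(X)\le u(Q)$, and no such set contains a center. Choose one set for each of these parts. For $u=c$, this takes at most $|Q|^2$ submodular minimizations.

If two chosen sets $X$ and $Y$ intersect, then by (2) we may name them so that $c(X\setminus Y)\le c(X)$. Replace $X$ by $X\setminus Y$, and discard it if it is empty. The union is unchanged, $u$ does not increase, and the total size falls. After at most $|Q|^2$ steps the sets are disjoint. ∎

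**Lemma 4.** *A set with a $c$-center induces a subtree of $T$.*

*Proof.* Let $y$ be a $c$-center of $Q$. Suppose that the tree path from $y$ to some $v\in Q$ passes from $a$ to a vertex $b\notin Q$. Let $B$ be the component of $T-ab$ that contains $b$. The set $B\setminus Q$ separates $a$ from $b$, so $c(B\setminus Q)\ge c(B)$. By (2), $c(Q\setminus B)\le c(Q)$. But $Q\setminus B$ contains $y$ and omits $v$, which is a contradiction. ∎

Covering a tree by subtrees is in general as hard as set cover, so Lemma 4 alone does not give integrality. The next proof shows that no part needs to be covered more than once.

**Theorem 5.** *Let $\omega$ be splittable. Given $\mathcal C$, one can find an LRU design of cost at most $\mathrm{LPC}(\mathcal C)$ in polynomial time, given an oracle for $\omega$. In particular, the covering and partitioning relaxations over all LRUs both have value OPT.*

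*Proof.* Define the *children* of a set by applying Lemma 3 with $u=c$. Let $\mathcal C'$ consist of the members of $\mathcal C$ and all their descendants. The descendants of one set form a laminar family, so $|\mathcal C'|\le2|V||\mathcal C|$.

The fractional covers on $\mathcal C'$ of cost at most $\mathrm{LPC}(\mathcal C)$ form a nonempty compact set. Choose one, $x$, that minimizes $\sum_Qx_Q|Q|^2$. Let $O$ be the set of parts $v$ with $\sum_{Q\ni v}x_Q>1$.

Every $Q$ with $x_Q>0$ has a $c$-center outside $O$. Otherwise, lower $x_Q$ by a small amount and raise the variable of each child by that amount. Only centers of $Q$ lose coverage, so the solution stays feasible. The cost does not increase and $\sum_Qx_Q|Q|^2$ falls, which is a contradiction. By Lemma 4, every set in the support of $x$ is thus a subtree.

Next, suppose that $O\ne\emptyset$. We have just seen that $O\ne V$. Let $I$ be a component of the forest $T[O]$, and let $ab$, with $a\in I$, be a heaviest tree edge that leaves $I$. Since $a\in O$ and $b\notin O$, some $Q$ in the support contains $a$ but not $b$. Let $y\notin O$ be a $c$-center of $Q$.

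The path from $a$ to $y$ lies in $Q$, so it leaves $I$ through an edge $a'b'\ne ab$. Let $B$ be the component of $T-a'b'$ that contains $y$. Then $a,b\notin B$. We have $y\in Q\cap B\subsetneq Q$, so $c(Q\cap B)>c(Q)$. Now (1) gives
$$c(Q\cup B)<c(B)=\text{weight}(a'b')\le\text{weight}(ab).$$
This is impossible, because $Q\cup B$ separates $a$ from $b$. Hence $O=\emptyset$, and $x$ is a fractional partition into subtrees.

Finally, root $T$, and let $\mathcal S$ consist of all singletons and all subtrees in $\mathcal C'$. Working from the leaves upwards, define
$$\rho(v)=\min\{\omega(Q)-\rho(Q\setminus\{v\}):\ Q\in\mathcal S\text{ has top vertex }v\},$$
and let $Q_v$ attain the minimum. Then $\rho(Q)\le\omega(Q)$ on $\mathcal S$, with equality for each $Q_v$. Select $Q_v$ for the root $v$, delete it, and repeat in each remaining component. This gives a partition of cost
$$\rho(V)=\sum_Qx_Q\,\rho(Q)\le\sum_Qx_Q\,\omega(Q)\le\mathrm{LPC}(\mathcal C).$$
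The algorithm needs only $\mathcal S$, and never computes $x$. ∎

### 3.2 Solving the relaxation

The dual of the full covering relaxation maximizes $r(V)$ subject to $r\ge0$ and $r(Q)\le\omega(Q)$ for all $Q$. Call $Q$ *profitable* if $r(Q)>\omega(Q)$.

An *$\alpha$-pricer* takes a rational $r\ge0$ and either returns a profitable set or correctly reports that $r(Q)\le\alpha\,\omega(Q)$ for all $Q$. The next lemma uses approximate separation in the manner of Karmarkar and Karp (1982).

**Lemma 6.** *Let $\omega$ be splittable, rational and computable in polynomial time. A design of cost at most $(1+\varepsilon)\alpha\,\mathrm{OPT}$ can be found in time polynomial in the input size and $1/\varepsilon$, given an $\alpha$-pricer as an oracle. Given a 1-pricer, an optimal design can be found in polynomial time.*

*Proof.* A 1-pricer is a separation oracle for the dual. The ellipsoid method then yields a family $\mathcal C$ of polynomial size with $\mathrm{LPC}(\mathcal C)=\mathrm{OPT}$ (Grötschel et al., 1988, Section 6.5), and Theorem 5 applies.

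For general $\alpha$, fix $z>0$ and use the ellipsoid method to test whether the dual has a solution with $r(V)\ge z$. Abort if the pricer returns no set for a query with $r\ge0$ and $r(V)\ge z$. In that case $r/\alpha$ is dual feasible, so $z\le\alpha\,\mathrm{OPT}$.

If the run is not aborted, every query is answered by a violated inequality. The method then certifies that the polynomially many inequalities it has seen have no common solution. By duality, the returned sets form a family $\mathcal C$ with $\mathrm{LPC}(\mathcal C)<z$.

Start from a positive lower bound on OPT of polynomial bit length, and multiply $z$ by $1+\varepsilon$ after each aborted run. The first completed run has $z\le(1+\varepsilon)\alpha\,\mathrm{OPT}$. Apply Theorem 5 to its family. ∎

## 4. Pricing problem

### 4.1 Reciprocally convex costs

Let $f$ and $L$ be submodular functions and let $y\in V$. We use the following polynomial-time procedure.

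**Procedure** Shrink$(y,f,L)$

1. Set $W=V$.
2. Replace $W$ by the largest minimizer of $f$ over $\{X:y\in X\subseteq W\}$.
3. Replace $W$ by the largest minimizer of $L$ over $\{X:y\in X\subseteq W\}$.
4. If step 2 or 3 changed $W$, go to step 2. Otherwise, return $W$.

**Lemma 7.** *Suppose that $y\in Y$ and that $Y$ minimizes both $f$ and $L$ over $\{X:y\in X\subseteq Y\}$. Then the output satisfies $W\supseteq Y$, $f(W)\le f(Y)$ and $L(W)\le L(Y)$.*

*Proof.* Suppose that $Y\subseteq W$ before step 2, and let $M$ be the result of that step. Then
$$f(M\cup Y)\le f(M)+f(Y)-f(M\cap Y)\le f(M),$$
so $Y\subseteq M$ by maximality. The same argument applies to step 3. At termination, $W$ minimizes both functions over a family that includes $Y$. ∎

Given $r\ge0$, we apply the procedure to
$$f(X)=g\cdot p(X),\qquad L(X)=f(X)+m\,\mu(X)-r(X),$$
for a positive vector $g=(g_0,\dots,g_d)$ and a number $m>0$. Both functions are submodular by Lemma 1. The next proof uses a tangent inequality, Lemma 13, which is proved in the appendix.

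**Theorem 8.** *Let $U$ be reciprocally convex and satisfy (A1)–(A3). For every rational $\gamma\in(1,2]$, there is a $\gamma^{2\nu+2}$-pricer that runs in time polynomial in the input size and $1/(\gamma-1)$. There is also a pseudo-polynomial 1-pricer, in which $r$ may be written in binary.*

*Proof.* We construct a list of sets with the following property: if some set is profitable, then the list contains a set $W$ with
$$\omega(W)<\gamma^{2\nu+2}\,r(W).\tag{5}$$
Applying the construction to $r/\gamma^{2\nu+2}$ then gives the pricer.

Let $Y$ be an inclusion-minimal profitable set. We put $V$ on the list, so we may assume that $Y\ne V$, and thus $p(Y)>0$. Write
$$u(X)=U(p(X)),\qquad u^*=u(Y),\qquad e(p)=\nabla U(p(Y))\cdot(p-p(Y)),$$
and let $g^*=\mu(Y)\nabla U(p(Y))$.

The set $Y$ has a $u$-center $y$. Otherwise, Lemma 3 would partition $Y$ into proper subsets of total cost at most $\omega(Y)<r(Y)$, and one of them would be profitable. We show that Shrink$(y,f,L)$ returns a set satisfying (5) whenever
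$$g_0^*\le g_0\le\gamma g_0^*,\qquad g_i^*/\gamma\le g_i\le g_i^*\ \ (i\ge1),\qquad u^*/\gamma\le m\le u^*.\tag{6}$$

*Subsets of $Y$.* Let $y\in X\subsetneq Y$. Then $u(X)>u^*$, and therefore $c(X)>c(Y)$. Put $q=u^*/u(X)\in(0,1)$. Lemma 13(a) gives $e(p(X))\ge(1-q)u^*$. By (6),
$$f(X)-f(Y)\ge\mu(Y)\,e(p(X))\ge(1-q)\,\omega(Y)>0.$$
Since $m\le u^*$ and $u^*\mu(X)=q\,\omega(X)$, it follows that
$$\begin{aligned}
L(X)-L(Y)&\ge(1-q)\omega(Y)+q\,\omega(X)-\omega(Y)+r(Y)-r(X)\\
&=q\,[\omega(X)-r(X)]+q\,[r(Y)-\omega(Y)]+(1-q)\,r(Y\setminus X).
\end{aligned}$$
The three terms are nonnegative, because $Y$ is minimal, $Y$ is profitable, and $r\ge0$. Hence Lemma 7 applies.

*The output $W$.* Let $\Delta$ denote the value at $W$ minus the value at $Y$. Lemma 7 gives $\Delta s\ge0$, $\Delta\mu\ge0$, $\Delta r\ge0$, $\Delta f\le0$ and $\Delta L\le0$. In particular, $\Delta c\le0$. Consider the point
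$$p'=\big(c(W),\ s(Y)+\gamma^{-2}\Delta s\big).$$
By (6),
$$\gamma\,\mu(Y)\,e(p')=\gamma g_0^*\Delta c+\gamma^{-1}\sum_{i\ge1}g_i^*\Delta s_i\le\Delta f\le0.$$
So $x=-e(p')/u^*$ is nonnegative, and $-\Delta f\le\gamma x\,\omega(Y)$. From $\Delta L\le0$ we get $m\,\Delta\mu\le\Delta r+\gamma x\,\omega(Y)$. Since $u^*\le\gamma m$,
$$u^*\mu(W)\le\omega(Y)+\gamma\Delta r+\gamma^2x\,\omega(Y)\le\gamma^2(1+x)\big(\omega(Y)+\Delta r\big)<\gamma^2(1+x)\,r(W).$$
On the other hand, $p(W)\le\gamma^2p'$, so (A2) and Lemma 13(b) give
$$u(W)\le\gamma^{2\nu}U(p')\le\frac{\gamma^{2\nu}u^*}{1+x}.$$
Multiplying the last two bounds proves (5).

*The list.* By (A3), the numbers $g_i^*$ and $u^*$ lie in $[2^{-P},2^P]$, where $P$ is polynomial in the input size. Run Shrink for every $y\in V$ and every choice of $g_0,\dots,g_d,m$ among the powers of $\gamma$ in $[2^{-P-1},2^{P+1}]$. There are $O(P/(\gamma-1))^{d+2}$ such choices, and one of them satisfies (6).

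For the 1-pricer, enumerate instead all possible values of $(\mu(Y),p(Y))$, of which there are pseudo-polynomially many. The correct value gives $g=g^*$ and $m=u^*$, and the argument above holds with $\gamma=1$. ∎

Theorem 8 and Lemma 6 prove Theorem 2(a).

### 4.2 Superadditive failure rates

We now return to the cost $\omega(Q)=\lambda(Q)(c(Q)+\ell(Q))$ of Driessen et al. (2023). For the following failure rates we can avoid guessing, so that the number of attributes need not be bounded.

**Theorem 9.** *Let $\lambda(Q)=\mu(Q)/k(Q)$, where the set function $k$ is positive, nonincreasing, supermodular, rational and computable in polynomial time. Then an optimal LRU design can be found in polynomial time.*

Such a $\lambda$ is superadditive. Additive rates correspond to $k\equiv1$. The allowed functions $k$ are closed under products, so the theorem covers $\lambda(Q)=\mu(Q)\prod_j(1+s_j(Q))$ with any number of loads $s_j$.

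*Proof.* By Lemma 6, it suffices to give a 1-pricer. Put $f=c+\ell$. For each $y\in V$, start with $Z=V$ and repeat the following step until $Z$ is profitable or $Z=\{y\}$. Define
$$\varphi(X)=\mu(X)-\lambda(Z)k(X),\qquad L_\theta(X)=\lambda(Z)f(X)-r(X)+\theta\varphi(X).$$
Let $\theta$ be the least nonnegative number such that $L_\theta(X)\le L_\theta(Z)$ for some $X$ with $y\in X\subsetneq Z$. Replace $Z$ by a set $M$ that minimizes $L_\theta$ among all $X$ with $y\in X\subsetneq Z$.

The function $\varphi$ is submodular and strictly increasing, and $\varphi(Z)=0$. Thus $L_\theta$ is submodular for $\theta\ge0$, and the condition that defines $\theta$ is monotone. It can be tested by $|Z|$ submodular minimizations. As $\theta$ is a rational of polynomial length, bisection and rounding by continued fractions find it in polynomial time.

To prove correctness, let $Y$ be a minimal profitable set. The function $u=f/k$ respects $c$, and $\omega=\mu u$. So $Y$ has a $u$-center $y$, as in the proof of Theorem 8. Consider the run for this $y$. It suffices to show that $Y\subseteq M$ whenever $Y\subseteq Z$ and $Z$ is not profitable, because the run must then end at a profitable set.

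Let $\theta^*=u(Y)$. Expanding the definitions gives
$$L_{\theta^*}(X)=\omega(X)-r(X)+\big(\lambda(Z)-\lambda(X)\big)\big(f(X)-\theta^*k(X)\big).$$
Hence $L_{\theta^*}(Y)<0\le L_{\theta^*}(Z)$, which implies $\theta\le\theta^*$. The same identity gives $L_{\theta^*}(X)\ge0$ for $y\in X\subsetneq Y$. For these $X$,
$$L_\theta(X)-L_\theta(Y)=L_{\theta^*}(X)-L_{\theta^*}(Y)+(\theta^*-\theta)\big(\varphi(Y)-\varphi(X)\big)>0.$$
If $Y\not\subseteq M$, take $X=M\cap Y$. Submodularity then gives $L_\theta(M\cup Y)<L_\theta(M)\le L_\theta(Z)$, contrary to the choice of $M$. ∎

**Corollary 10.** *Let $h$ be a nonconstant polynomial with nonnegative rational coefficients and $h(0)=1$. Let $\lambda(Q)=\mu(Q)h(s(Q))$ for a scalar load $s$. The design problem is solvable in polynomial time if $1/h$ is convex on $[0,\infty)$, and is strongly NP-hard otherwise.*

*Proof.* If $1/h$ is convex, then $k(Q)=1/h(s(Q))$ is supermodular, and Theorem 9 applies. Otherwise, $hh''>2(h')^2$ at some $s>0$. For $U(c,\ell,s)=h(s)(c+\ell)$, the direction $\xi=(-(c+\ell)h'/h,\,0,\,1)$ satisfies
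$$\nabla U\cdot\xi=0,\qquad \xi^\top\nabla^2U\,\xi=(c+\ell)\big(h''-2(h')^2/h\big)>0.$$
So (4) fails, and Theorem 2(b), proved in Section 5, applies. ∎

For $h=1+s+\gamma s^2$ we have $2(h')^2-hh''=2(1-\gamma)+6\gamma s+6\gamma^2s^2$. This gives the threshold $\gamma=1$ from the introduction.

**Remark 2.** The pricer in Theorem 9 does not use $r\ge0$. We may therefore let each LRU choose the cheapest of polynomially many options, such as discard and repair. Each option has a cost as in Theorem 9, with the same $c$, plus a nonnegative additive term. The minimum is splittable, and we price each option separately after subtracting its additive term from $r$.

### 4.3 General costs and spare parts

Reciprocally convex costs also serve as upper bounds for other costs. In the next theorem, the failure rate is one of the attributes.

**Theorem 11.** *Let $\omega(Q)=\Phi(c(Q),s(Q))$, with $d$ fixed. Suppose that $\Phi$ is nondecreasing, superadditive in $s$, positive for $s>0$, and rational and computable in polynomial time at rational points. Suppose also that $\Phi(tp)\le t^\nu\Phi(p)$ for a fixed integer $\nu\ge1$ and all integers $t\ge1$. Then the design problem has a polynomial-time constant-factor approximation.*

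*Proof.* The cost is splittable. We give a $2C$-pricer for $C=2^{\nu+1}d(d+2)^\nu$.

Test $V$ directly, and suppose that $r(Y)>2C\omega(Y)$ for some $Y\ne V$. By enumerating powers of 2, guess $\hat p=(\hat c,\hat s)$ with $p(Y)\le\hat p\le2p(Y)$. Define
$$\hat\mu(X)=\sum_i\frac{s_i(X)}{\hat s_i},\qquad f(X)=\frac{c(X)}{\hat c}+\hat\mu(X),\qquad \hat\omega(X)=2\Phi(\hat p)\,\hat\mu(X)\,(1+f(X))^\nu.$$
For nonempty $X$, let $t=\lceil f(X)\rceil$ and $j=\lfloor t/\hat\mu(X)\rfloor$. Then $j\ge\max\{1,1/(2\hat\mu(X))\}$ and $p(X)\le t\,(\hat c,\hat s/j)$. Hence
$$\omega(X)\le t^\nu\Phi(\hat c,\hat s/j)\le t^\nu\Phi(\hat p)/j\le\hat\omega(X).$$
Moreover, $\hat\mu(Y)\le d$, $f(Y)\le d+1$ and $\Phi(\hat p)\le2^\nu\omega(Y)$. So $\hat\omega(Y)\le C\omega(Y)<r(Y)/2$.

After rescaling the data, $\hat\omega$ has the form (3) with $U=(1+c+\sum_is_i)^\nu$, whose reciprocal is convex. Theorem 8 gives a 2-pricer for $\hat\omega$, which returns a set $W$ with $r(W)>\hat\omega(W)\ge\omega(W)$. Now apply Lemma 6. ∎

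Theorems 5 and 11, with $\Phi=\mu U$, prove Theorem 2(c).

**Example 1.** Let each LRU have a base stock level $S\in\{0,1,\dots\}$, with holding cost rate $h$ and backorder cost $b$. Let $N_\mu$ be the Poisson demand during a fixed lead time. The joint design and stocking problem has
$$\Phi(c,\mu,\ell)=\mu(c+\ell)+\min_S\big\{hS\ell+b\,\mathbb E(N_\mu-S)^+\big\}.$$
Giving each piece of an LRU the stock level of the whole shows that $\Phi$ is superadditive, because $x\mapsto(x-S)^+$ is superadditive. Using the stock level $tS$ shows that $\Phi(tp)\le t^2\Phi(p)$. The values of $\Phi$ need not be rational, but computing with estimates within a factor 2 only changes the constant. So the joint problem has a constant-factor approximation.

## 5. Hardness of the remaining cases

In this section we prove Theorem 2(b). Let $\mathcal K$ be a hypergraph on an even number $n$ of *items*, with positive weights $\sigma_K$ that sum to 1. Assume that $\deg(i)=\sum_{K\ni i}\sigma_K\le q/n$ for every item $i$, where $q$ is a constant. Define
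$$\operatorname{cov}(J)=\sum_{K\cap J\ne\emptyset}\sigma_K,\qquad b(\mathcal K)=\min_{|J|=n/2}\operatorname{cov}(J).$$

**Lemma 12.** *Let $U$ be admissible and not reciprocally convex. There is a constant $\beta>0$ with the following property. For all sufficiently large $n$ and sufficiently small rational $\eta>0$, one can construct in polynomial time a number $C=O(1)$ and an instance on a star with*
$$|\mathrm{OPT}-C-\beta\eta\,b(\mathcal K)|\le O(\eta^2)+\varepsilon_n.$$
*Here $\varepsilon_n\to0$ as $n\to\infty$, and $\varepsilon_n=0$ if all degrees are equal. All implied constants depend only on $U$ and $q$.*

*Proof.* The failure of (4) is a strict inequality. After a perturbation and a scaling, it therefore fails at a rational point $p=(p_0,p_s)>0$ in a rational direction $\xi=(-1,\xi_s)$ with $\xi_s>0$ and $\nabla U(p)\cdot\xi<0$. Put
$$a_0=-\frac{\nabla U(p)\cdot\xi}{U(p)}>0,\qquad F_a(t)=(1+at)\,U(p+t\xi),\qquad \beta=\frac{\partial U}{\partial c}(p).$$
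Then
$$F_{a_0}''(0)=\xi^\top\nabla^2U(p)\,\xi-\frac{2(\nabla U(p)\cdot\xi)^2}{U(p)}>0.$$
Choose rational constants $\tau,\kappa>0$ such that, whenever $|t|\le\tau$ and $|a-a_0|\le\tau$, we have $F_a''(t)\ge2\kappa$, $p+t\xi>0$, $a>0$ and $1+at\ge1/2$. By (A4), there is an integer $M$ with $U(0,M\mathbf 1)\ge2U(p)+6$.

Let $\delta=2\tau/n$. Let $u_-$ and $u_+$ be the least and greatest values of $U(\delta+\eta\deg(i),\,\delta\xi_s)$ over all items $i$. Both tend to 0 as $n\to\infty$, uniformly in $\eta\le1$. Let $a$ be a multiple of $\eta$ nearest to
$$-\frac{\nabla U(p)\cdot\xi}{U(p)-u_-}.$$
For large $n$ and small $\eta$, we have $|a-a_0|\le\tau$.

The instance consists of the parts in Table 2. The precedence graph has an arc from $\{y,i\}$ to $\{y,x_K\}$ whenever $i\in K$.

| Part | Failure rate | Attributes | Cost of the edge to $y$ |
|---|---|---|---|
| hub $y$ | $1-a\tau$ | $p_s-\tau\xi_s$ | none |
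| frame $z$ | $1/U(p_0-\tau,M\mathbf 1)$ | $M\mathbf 1$ | $p_0-\tau$ |
| each item $i$ | $a\delta$ | $\delta\xi_s$ | $\delta$ |
| fastener $x_K$, for $K\in\mathcal K$ | $\eta^2\sigma_K$ | $\eta^2\sigma_K\mathbf 1$ | $\eta\sigma_K$ |

*Table 2: The instance in Lemma 12.*

Define $F(t)=F_a(t)+a(\tau-t)u_-$ and $C=1+F(0)$. The choice of $a$ gives $F'(0)=O(\eta)$. Hence
$$F(t)\ge F(0)+\kappa t^2-O(\eta|t|)\qquad\text{for }|t|\le\tau.\tag{7}$$

*Lower bound.* Charge each part its failure rate times the value of $U$ for its LRU. A design that puts $y$ and $z$ together costs at least $U(0,M\mathbf 1)/2\ge U(p)+3$. This exceeds $C+\beta\eta$ for large $n$ and small $\eta$.

In any other design, $z$ is charged at least 1. Let $J$ be the set of items outside the LRU of $y$, and let $t=\tau-\delta|J|\in[-\tau,\tau]$. The items in $J$ are together charged at least $a\delta|J|u_-=a(\tau-t)u_-$. The LRU of $y$ has failure rate at least $1+at$ and profile at least $p+t\xi+(\eta\operatorname{cov}(J),0)$. By Taylor's theorem, the design costs at least
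$$1+F(t)+\beta\eta\operatorname{cov}(J)-O(\eta|t|+\eta^2).$$
Adding or deleting $|t|/\delta$ items turns $J$ into a set of size $n/2$, so $\operatorname{cov}(J)\ge b(\mathcal K)-q|t|/(2\tau)$. With (7), the cost is at least
$$C+\beta\eta\,b(\mathcal K)+\kappa t^2-O(\eta|t|+\eta^2)\ \ge\ C+\beta\eta\,b(\mathcal K)-O(\eta^2).$$

*Upper bound.* Let $J$ attain $b(\mathcal K)$. Make $z$ and each item of $J$ an LRU by itself, and put all other parts with $y$. Then $t=0$, and the cost is at most
$$C+\beta\eta\,b(\mathcal K)+O(\eta^2)+a\tau(u_+-u_-).$$
Take $\varepsilon_n=a\tau(u_+-u_-)$. ∎

*Proof of Theorem 2(b).* Minimum bisection is NP-hard on 3-regular graphs (Bui et al., 1987). View such a graph as a hypergraph with weights $2/(3n)$. All degrees equal $2/n$, and
$$b(\mathcal K)=\frac12+\frac{\text{bisection width}}{3n}.$$
Apply Lemma 12 with $\eta=n^{-2}$. An estimate of OPT with relative error $\eta^2$ determines $b(\mathcal K)$ up to $O(n^{-2})$, and therefore determines the bisection width for large $n$. All data are bounded and have a common denominator of order $n^5$. This proves strong NP-hardness and excludes an FPTAS unless $\mathrm P=\mathrm{NP}$.

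To exclude a PTAS, we use the quasi-random PCP of Khot (2006). For every sufficiently small $\varepsilon>0$, it gives a large integer $q$ and a randomized reduction that runs in time $2^{O(N^\varepsilon)}$. The reduction maps a SAT formula of size $N$ to a distribution on $q$-tuples of items with uniform marginals, such that with high probability:

- if the formula is satisfiable, some half of the items contains the random tuple with probability at least $(1-O(1/q))\,2^{1-q}$;
- otherwise, every half contains it with probability at most $2^{-q}+2^{-20q}$.

Regard the tuples as hyperedges weighted by their probabilities. Then $\deg(i)\le q/n$, and the tuple lies in the complement of $J$ with probability $1-\operatorname{cov}(J)$. So the values of $b(\mathcal K)$ in the two cases are separated by a positive constant.

Apply Lemma 12 with a sufficiently small constant $\eta$. Since OPT is bounded, a PTAS distinguishes the two cases for all large $n$, and small $n$ can be handled by enumeration. This decides SAT in randomized time $2^{O(N^\varepsilon)}$ for every $\varepsilon>0$. ∎

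## 6. Conclusions

We classified LRU design problems by their cost per failure. Integrality holds for every splittable cost, and it follows from the cut structure of disassembly. Tractability requires more: the reciprocal of the cost per failure must be convex along enlargements. If this fails at a single point, the model can express a bisection problem. In particular, the model of Driessen et al. (2023) is strongly NP-hard for some polynomial superadditive failure rates, although its relaxation is exact.

For a designer, the result shows which refinements of the model are computationally safe. Concave costs, mean–variance risk aversion and linear load effects can each be included. A quadratic downtime penalty makes the problem hard, but it can still be approximated within a constant factor.

We do not know whether every reciprocally convex cost admits an exact polynomial algorithm for binary data, as the costs in Theorem 9 do. We have also not optimized the constant in Theorem 11 or tested the pricing procedures numerically.

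## Appendix. Lemma used in the proof of Theorem 8

**Lemma 13.** *Let $U$ satisfy (A1) and be reciprocally convex. Fix $p^*=(c^*,s^*)>0$, and let $u^*=U(p^*)$ and $e(p)=\nabla U(p^*)\cdot(p-p^*)$. Then*
$$U(p)\,\big(u^*-e(p)\big)\le(u^*)^2\tag{8}$$
*holds for $p=(c,s)$ in each of the following cases:*

*(a) $p>0$, $s\le s^*$ and $U(p)>u^*$;*

*(b) $p\ge0$, $s\ge s^*$ and $e(p)\le0$.*

*Proof.* Traverse a segment of the open orthant in a direction in which $s$ is nondecreasing, and let $\psi(t)$ be the value of $1/U$ along it. By (4), $\psi''\ge0$ wherever $\psi'\ge0$. Consequently, once $\psi'$ is positive, it stays positive and is nondecreasing.

(a) Go from $p$ at $t=0$ to $p^*$ at $t=1$. By the mean value theorem, $\psi'(t_0)=\psi(1)-\psi(0)>0$ for some $t_0$. Hence
$$\frac{e(p)}{(u^*)^2}=\psi'(1)\ge\psi(1)-\psi(0)=\frac1{u^*}-\frac1{U(p)},$$
which is (8).

(b) First let $e(p)<0$, and go from $p^*$ at $t=0$ to $p$ at $t=1$. Then $\psi'(0)=-e(p)/(u^*)^2>0$, so $\psi(t)\ge\psi(0)+t\psi'(0)$ for $t<1$. Letting $t\to1$ gives (8).

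Now let $e(p)=0$. The case $p=p^*$ is trivial, and otherwise $s\ne s^*$. The points $(c,\,s^*+\theta(s-s^*))$ with $0<\theta<1$ have $e<0$, so they satisfy (8). Let $\theta\to1$. ∎

## References

Bárány, I., Edmonds, J., and Wolsey, L. A. (1986). Packing and covering a tree by subtrees. *Combinatorica*, 6.

Bui, T. N., Chaudhuri, S., Leighton, F. T., and Sipser, M. (1987). Graph bisection algorithms with good average case behavior. *Combinatorica*, 7.

Driessen, J., de Kruijff, J., Arts, J., and van Houtum, G.-J. (2023). Optimal design of line replaceable units. *Naval Research Logistics*, doi:10.1002/nav.22146. arXiv:2308.03388.

Flake, G. W., Tarjan, R. E., and Tsioutsiouliklis, K. (2004). Graph clustering and minimum cut trees. *Internet Mathematics*, 1.

Goemans, M. X., and Ramakrishnan, V. S. (1995). Minimizing submodular functions over families of sets. *Combinatorica*, 15.

Gomory, R. E., and Hu, T. C. (1961). Multi-terminal network flows. *Journal of the Society for Industrial and Applied Mathematics*, 9.

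Goyal, V., and Ravi, R. (2013). An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. *Operations Research Letters*, 41.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hamann, M., Hartmann, T., and Wagner, D. (2013). Hierarchies of predominantly connected communities. arXiv:1305.0757.

Karmarkar, N., and Karp, R. M. (1982). An efficient approximation scheme for the one-dimensional bin-packing problem. *Proceedings of FOCS*.

Khot, S. (2006). Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. *SIAM Journal on Computing*, 36.

Parada Puig, J. E., and Basten, R. J. I. (2015). Defining line replaceable units. *European Journal of Operational Research*, 247.

Svitkina, Z., and Tardos, É. (2004). Min-max multiway cut. *Proceedings of APPROX*.

Thomas, L. C. (1986). A survey of maintenance and replacement models for maintainability and reliability of multi-item systems. *Reliability Engineering*, 16.
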